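\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lp}{\mathcal{L}_{+}(S,K)}
\newcommand{\Lw}{\mathcal{L}_{+}^{w}(S,K)}

\begin{document}

\title{Characterizing weak solutions of vector optimization problems\\ without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when convexity is needed in the Lagrangian theory of the problem of ``minimizing'' a vector function $F$ subject to $x\in C$ and $G(x)\leqq_S0_Z$. The multipliers are the usual linear operators into the objective space $Y$, which is ordered by a closed pointed convex cone $K$ with nonempty interior. We prove that weakly positive multipliers close the duality gap of every problem with weakly compact $C$ and weakly lower semicontinuous data if and only if $Y$ is infinite-dimensional. No convexity and no qualification condition are required. We also characterize the cones for which positive multipliers close the gap of every compact continuous problem. Every cone without an order bounded base has this property, the epigraph of a norm has it exactly when the norm is octahedral, and a Banach space is reflexive exactly when none of its solid cones with a bounded base has it. We obtain nonconvex representations of the $K$-epigraph of the conjugate of $F+I_A$, where $A$ is the feasible set, a Farkas lemma, a characterization of the weak solutions, and two exact global multiplier rules. For $m$ smooth objectives in $n$ variables and a fixed number of constraints, the worst gap is of exact order $m^{-2/n}$.
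\end{abstract}

\noindent\textbf{Key words.} Nonconvex vector optimization, weak solutions, operator multipliers, Farkas-type results, duality gap, ordering cones

\noindent\textbf{AMS subject classifications.} 90C29, 90C26, 90C46, 49N15, 46B40

\section{Introduction}

We are concerned with the problem
\[
\mathrm{(VOP)}\qquad \operatorname{WMin}\{F(x):x\in C,\ G(x)\leqq_S0_Z\},
\]
where $C$ is a subset of a decision space $X$, the mapping $F$ takes values in an objective space $Y$ ordered by a cone $K$, and $G$ takes values in a constraint space $Z$ ordered by a cone $S$. A point $\bar x$ of the feasible set $A:=C\cap G^{-1}(-S)$ is a \emph{weak solution} if $F(x)-F(\bar x)\notin-\inte K$ for all $x\in A$. Lagrangian theory seeks to recognize such points from the data, by replacing $F$ on $A$ with $F+T\circ G$ on $C$ for a linear operator $T\colon Z\to Y$.

Dinh, Goberna, Long and L\'opez \cite{DGLL} based this theory on the two formulas
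\begin{equation}\label{two}
\epi_K(F+I_A)^*=\cl\mathcal M_+,\qquad \epi_K(F+I_A)^*=\cl\mathcal M_w .
\end{equation}
The left-hand side collects the weak affine lower bounds of $F$ on $A$. The sets $\mathcal M_+$ and $\mathcal M_w$, recalled in Section 2, collect the bounds certified by a positive and by a weakly positive operator, respectively. The formulas are proved in \cite[Theorems 3.7 and 3.14]{DGLL} for closed convex data, and they lead to Farkas lemmas, optimality conditions and duality theorems. The later Fenchel--Lagrange and perturbation versions \cite{DL1,DL2} also rely on convexity.

For $Y=\R$, linear multipliers see only a convexification of the problem, so some form of convexity is indispensable. The vector theory has developed along the same lines. Linear multipliers are obtained by separation, under convexity or generalized convexity \cite{BGW,LC,Tan}, and then operators of rank one are enough \cite[Section 4]{HLRT}. For general nonconvex problems, linearity is given up in favor of augmented or nonlinear Lagrangians \cite{Roc,HY} or, recently, convex processes \cite{GM}. The closest indication we know that operators can do more comes from multiobjective integer programming, where matrix multipliers may improve on the convex hull relaxation \cite{DSS,BPSS}.

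The main results of this paper, Theorems \ref{thW} and \ref{thP}, show that for compact problems the need for convexity is decided by the ordered space $(Y,K)$ alone. \emph{The second formula in \eqref{two} holds for all compact continuous data, convex or not, if and only if $\dim Y=\infty$. The first one does if and only if $K$ cannot be covered, up to an order bounded set, by finitely many translates of $K$ that miss the origin.} The latter condition is satisfied by the natural cones of $C[0,1]$, $\ell^\infty$ and $L^\infty$, and it fails for the Lorentz cone of a Hilbert space. Thus the two classes of multipliers, which are interchangeable in \eqref{two} for convex data, have different strength in general.

The reason for the first statement is the following. By compactness, a strict bound can be verified by finitely many scalar Lagrangians $\lambda_j\circ F+\mu_j\circ G$, each responsible for a part of $C$, as in disjunctive programming \cite{Bal}. If $Y$ has enough dimensions, the $\lambda_j$ can be made linearly independent, and then one operator solves all the equations $\lambda_j\circ T=\mu_j$. The weak order thus lets a linear multiplier act as a penalty. The Lagrangian remains nonconvex, and no computational claim is made. Our results complement those of \cite{DGLL}, where compactness is not assumed.

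Section 2 fixes the notation, Section 3 proves the two main theorems, and Section 4 identifies the cones occurring in the second one. Section 5 contains the Farkas lemma and the duality theorems, including a noncompact version and the sharp rate at which the gap disappears as $\dim Y$ grows. Section 6 gives asymptotic and exact optimality conditions.

\section{Preliminaries}

The spaces $X$, $Y\neq\{0_Y\}$ and $Z$ are real, locally convex and Hausdorff. The cone $K\subset Y$ is closed, convex and pointed, with $\inte K\ne\emptyset$, and $S\subset Z$ is a closed convex cone. Their dual cones are $K^+$ and $S^+$. We assume that $F$ and $G$ are finite on $C$ and that $A\neq\emptyset$. We write $\lambda F$ for $\lambda\circ F$, and lsc for lower semicontinuous.

Fix $e\in\inte K$. The set $B:=\{\lambda\in K^+:\lambda(e)=1\}$ is convex and weak$^*$-compact, and it separates the points of $Y$. We use the standard scalarizing function (see \cite{GW}) and the order unit norm,
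\[
\varphi(y):=\max_{\lambda\in B}\lambda(y)=\min\{t\in\R:y\leqq_Kte\},\qquad
\|y\|_e:=\max\{\varphi(y),\varphi(-y)\}.
\]
This norm is continuous, its bounded sets are the order bounded sets, and it equals $\varphi$ on $K$. The function $\varphi$ is sublinear, monotone and $1$-Lipschitz for $\|\cdot\|_e$. It satisfies $\varphi(y+te)=\varphi(y)+t$ and
\begin{equation}\label{phi}
y\notin-K\iff\varphi(y)>0,\qquad y\notin-\inte K\iff\varphi(y)\ge0 .
\end{equation}

The space $\mathcal L(X,Y)$ of continuous linear operators carries the topology of pointwise convergence. The \emph{positive} and the \emph{weakly positive} operators form the sets
\begin{align*}
\Lp&:=\{T\in\mathcal L(Z,Y):T(S)\subset K\},\\
\Lw&:=\{T\in\mathcal L(Z,Y):T(S)\cap(-\inte K)=\emptyset\}.
\end{align*}
With $I_D$ the indicator mapping of a set $D$ and $^*$ the conjugation of \cite{Tan}, the sets in \eqref{two} are
\begin{align*}
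\mathcal M_+&:=\bigcup_{T\in\Lp}\epi_K(F+I_C+T\circ G)^*,\\
\mathcal M_w&:=\bigcup_{T\in\Lw}\ \bigcap_{u\in I_{-S}^*(T)}\big[\epi_K(F+I_C+T\circ G)^*+(0_{\mathcal L},u)\big].
\end{align*}
We need only the following descriptions, which may be taken as definitions. They come from \cite[Lemma 3.1 and the proof of Lemma 3.11]{DGLL} and do not depend on convexity. A pair $(L,y)\in\mathcal L(X,Y)\times Y$ belongs to $\epi_K(F+I_A)^*$ if and only if
\begin{equation}\label{epi}
\varphi(F(x)-L(x)+y)\ge0,\quad\forall x\in A.
\end{equation}
It belongs to $\mathcal M_+$ (to $\mathcal M_w$) if and only if some positive (weakly positive) $T$ satisfies
\begin{equation}\label{M}
\varphi\big(F(x)-L(x)+y+T(G(x)+s)\big)\ge0,\quad\forall x\in C,\ \forall s\in S.
\end{equation}
For positive $T$ it suffices to test $s=0_Z$. Condition \eqref{epi} defines a closed set, and it follows from \eqref{M} on taking $s=-G(x)$. Hence
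\begin{equation}\label{easy}
\cl\mathcal M_+\subset\cl\mathcal M_w\subset\epi_K(F+I_A)^*.
\end{equation}

To measure the duality gap at a reference point $y\in Y$, put
\[
v(y):=\inf_{x\in A}\varphi(F(x)-y),\qquad
d_T(y):=\inf_{x\in C,\,s\in S}\varphi\big(F(x)+T(G(x)+s)-y\big).
\]
Let $d_+$ and $d_w$ be the suprema of $d_T$ over $\Lp$ and $\Lw$. Then $d_+\le d_w\le v$.

\begin{definition}
The triplet $(F,G,C)$ is called

1. \emph{admissible} if $C$ is weakly compact and $\lambda F$, $\mu G$ are weakly lsc on $C$ for all $\lambda\in K^+$, $\mu\in S^+$;

2. \emph{continuous} if $C$ is compact and $F$, $G$ are continuous on $C$;

3. \emph{elementary} if $X=Z=\R$, $S=\R_+$, $C=[-1,1]$, $G(x)=x$, and $F$ is a polynomial with coefficients in $Y$.
\end{definition}

Each class contains the next one, since the weak and the original topology agree on a compact set. In statements about all the triplets of a class, $(Y,K)$ is fixed while $X$, $Z$ and $S$ may vary.

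A functional $\lambda\in K^+$ is \emph{uniformly positive} if $\lambda(k)\ge c\|k\|_e$ on $K$ for some $c>0$. When such a functional exists, $K$ is said to have an \emph{order bounded base}.

\begin{definition}
The cone $K$ has the \emph{escape property} if $K\setminus(W+K)$ is not order bounded for any finite set $W\subset Y\setminus(-K)$. It has the \emph{strong escape property} if $B$ has a weak$^*$-dense convex subset with no uniformly positive element.
\end{definition}

By \eqref{phi}, the relation $k\notin W+K$ means that $\varphi(w-k)>0$ for all $w\in W$.

\section{Representing $\epi_K(F+I_A)^*$ without convexity}

The first lemma merges finitely many scalar Lagrangians into one vector Lagrangian. Until Section 6 it is used with $T_0=0$ and $E=\{0\}$.

\begin{lemma}\label{glue}
Let $T_0\in\mathcal L(Z,Y)$, let $E$ be a finite-dimensional subspace of $Y^*$, and let $(\lambda_j,\mu_j)\in B\times S^+$, $j=1,\dots,N$, where $N\ge1$ and $N+\dim E\le\dim Y$. There exist $b_1,\dots,b_N\in B$ with the following property. For every sufficiently small $\varepsilon>0$ there is $T\in\Lw$ such that $T-T_0$ has finite rank, $\lambda T=\lambda T_0$ for all $\lambda\in E$, and
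\begin{equation}\label{glueineq}
\varphi(y+T(z+s))\ge(1-\varepsilon)\big(\lambda_j(y)+\mu_j(z)\big)+\varepsilon b_j(y)
\end{equation}
for all $y\in Y$, $z\in Z$, $s\in S$ and $j=1,\dots,N$.
\end{lemma}

\begin{proof}
The space $Y_0:=\bigcap_{\lambda\in E}\ker\lambda$ has dimension at least $N$, and $B$ separates its points. So there are $b_j\in B$ and $u_i\in Y_0$ with $b_j(u_i)=\delta_{ij}$ for $1\le i,j\le N$. For $0\le\varepsilon\le1$ put $\lambda_j^\varepsilon:=(1-\varepsilon)\lambda_j+\varepsilon b_j\in B$. The determinant of $(\lambda_j^\varepsilon(u_i))$ is a polynomial in $\varepsilon$ with value $1$ at $\varepsilon=1$. It is therefore nonzero for all small $\varepsilon>0$, and then there are $u_i^\varepsilon\in Y_0$ with $\lambda_j^\varepsilon(u_i^\varepsilon)=\delta_{ij}$. Define
\[
T(z):=T_0(z)+\sum_{i=1}^N\big[(1-\varepsilon)\mu_i(z)-\lambda_i^\varepsilon(T_0(z))\big]u_i^\varepsilon .
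\]
Then $\lambda T=\lambda T_0$ for $\lambda\in E$, and $\lambda_j^\varepsilon T=(1-\varepsilon)\mu_j$. Since $\varphi\ge\lambda_j^\varepsilon$ and $\mu_j(s)\ge0$, we get \eqref{glueineq}. Its case $y=0_Y$, $z=0_Z$ says that $T$ is weakly positive.
\end{proof}

Positive multipliers are constructed one constraint at a time.

\begin{lemma}\label{one}
Let $D$ be a compact space, and let $H\colon D\to Y$ and $g\colon D\to\R$ be such that $g$ and all $\lambda H$, $\lambda\in B$, are lsc. Suppose that $\varphi(H(x))>0$ whenever $g(x)\le0$. Assume that $K$ has the strong escape property, or that $K$ has the escape property and $H$ is continuous. Then there is $k\in K$ with
\[
\varphi(H(x)+g(x)k)>0,\quad\forall x\in D.
\]
\end{lemma}

\begin{proof}
Fix $M>0$ with $g\ge-M$ on $D$.

$\bullet$ Let $\Gamma\subset B$ be as in the strong escape property. The open sets $\{g>0\}$ and $\{\lambda H>0\}$, $\lambda\in\Gamma$, cover $D$. So there are $\lambda_1,\dots,\lambda_N\in\Gamma$ and $\delta>0$ with
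\[
\max\{g,\lambda_1H,\dots,\lambda_NH\}>\delta\quad\text{on }D.
\]
The mean of the $\lambda_j$ is not uniformly positive. Hence, for every $n\ge1$, there is $k_n\in K$ with $\|k_n\|_e=4^n$ and $\lambda_j(k_n)\le\delta/M$ for all $j$. Choose $b_n\in B$ with $b_n(k_n)=4^n$, and put $b:=\sum_{n\ge1}2^{-n}b_n\in B$. Then $b(k_n)\ge2^n$. As $bH$ is bounded below, we can fix $k=k_n$ with $bH+\delta b(k)>0$ on $D$.

If $g(x)>\delta$, then $b(H(x)+g(x)k)>0$. Otherwise $\lambda_jH(x)>\delta$ for some $j$, and $\lambda_j(H(x)+g(x)k)>\delta-M\lambda_j(k)\ge0$.

$\bullet$ Now let $K$ have the escape property and let $H$ be continuous. Choose $\delta,\rho>0$ with $\max\{g,\varphi\circ H\}>\delta$ and $\|H\|_e\le\rho$ on $D$. Put $D':=\{g\le\delta\}$, take a finite $\delta$-net $W_0\subset H(D')$ of $H(D')$ for $\|\cdot\|_e$, and let $W:=W_0-\delta e$. Then $W\cap(-K)=\emptyset$ and $H(D')\subset W+K$. There is $k\in K$ with $Mk\notin W+K$ and $\delta\|k\|_e>\rho$.

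For $x\in D'$ and a suitable $w\in W$ we get $\varphi(H(x)+g(x)k)\ge\varphi(w-Mk)>0$. For $x\notin D'$ we get $\varphi(H(x)+g(x)k)\ge\varphi(\delta k-\rho e)>0$.
\end{proof}

\begin{proposition}\label{core}
Let $D$ be a compact space, and let $H\colon D\to Y$ and $J\colon D\to Z$ be such that $\lambda H$ and $\mu J$ are lsc for all $\lambda\in B$, $\mu\in S^+$. Suppose that $\varphi(H(x))>0$ whenever $J(x)\in-S$, and that one of the following holds:

$(i)$ $\dim Y=\infty$;

$(ii)$ $K$ has the strong escape property;

$(iii)$ $K$ has the escape property and $H$, $J$ are continuous.

\noindent Then there is an operator $T$ of finite rank, weakly positive in case $(i)$ and positive in the other cases, such that
\[
\varphi\big(H(x)+T(J(x)+s)\big)>0,\quad\forall x\in D,\ \forall s\in S.
\]
\end{proposition}

\begin{proof}
$\bullet$ Each $x\in D$ admits a pair $(\lambda,\mu)\in B\times S^+$ with $\lambda H(x)+\mu J(x)>0$. Indeed, if $J(x)\in-S$ we can take $\mu=0$. Otherwise some element of $S^+$ is positive at $J(x)$, and a large multiple of it works with any $\lambda$. By compactness and lower semicontinuity, there are finitely many pairs and $\delta>0$ with
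\begin{equation}\label{cover}
\max_{1\le j\le N}\big(\lambda_jH+\mu_jJ\big)\ge\delta\quad\text{on }D.
\end{equation}

$\bullet$ In case $(i)$, apply Lemma \ref{glue} to these pairs. The functions $b_jH$ do not depend on $\varepsilon$ and have a common lower bound $-\rho$. So $\varphi(H(x)+T(J(x)+s))\ge(1-\varepsilon)\delta-\varepsilon\rho$, which is positive for small $\varepsilon$.

$\bullet$ In cases $(ii)$ and $(iii)$, put $g_j:=\mu_jJ$ and consider the compact sets $D_0:=D$ and $D_i:=\{g_1\le0,\dots,g_i\le0\}$. By \eqref{cover}, the mapping $H_N:=H$ satisfies $\varphi\circ H_N>0$ on $D_N$. If $\varphi\circ H_i>0$ on $D_i$, then Lemma \ref{one} gives $k_i\in K$ such that $H_{i-1}:=H_i+g_ik_i$ satisfies $\varphi\circ H_{i-1}>0$ on $D_{i-1}$. The functions $\lambda H_{i-1}$ are again lsc because $\lambda(k_i)\ge0$, and $H_{i-1}$ is continuous in case $(iii)$. After $N$ steps, the positive operator $T(z):=\sum_j\mu_j(z)k_j$ has the required property.
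\end{proof}

The next lemma shows that the assumptions on $(Y,K)$ are needed already for one variable and one linear constraint satisfying the Slater condition.

\begin{lemma}\label{gap}
$(i)$ If $\dim Y<\infty$, some elementary triplet satisfies $d_w(0_Y)\le0<v(0_Y)$ and $\epi_K(F+I_A)^*\ne\cl\mathcal M_w$.

$(ii)$ If $K$ lacks the escape property, some elementary triplet satisfies $d_+(0_Y)\le0<v(0_Y)$ and $\epi_K(F+I_A)^*\ne\cl\mathcal M_+$.
\end{lemma}

\begin{proof}
Put $P:=Y$ in case $(i)$ and $P:=K$ in case $(ii)$. The multipliers in question have the form $T(z)=zk$ with $k\in P$.

$\bullet$ We claim that there are $w_1,\dots,w_N\notin-K$ and $R>0$ such that
\begin{equation}\label{block}
k\in P,\ \|k\|_e>R\quad\Longrightarrow\quad\varphi(w_j+tk)\le0\ \text{ for some $j$ and some }t\ge-1.
\end{equation}
In case $(ii)$ this is the failure of the escape property, with $t=-1$. In case $(i)$, let $\|u\|_e=1$. One of $\varphi(u),\varphi(-u)$ equals $1$, so $w:=\tau u-e\notin-K$ for some $\tau\in\{-2,2\}$. Moreover, $\varphi(w-\tau u')<0$ for all $u'$ near $u$. Cover the unit sphere by finitely many such neighborhoods, with data $(w_j,\tau_j)$. Then \eqref{block} holds with $R=2$ and $t=-\tau_j/\|k\|_e$.

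$\bullet$ Choose distinct $x_1,\dots,x_N\in[-1,0)$ and a polynomial $F_0$ with $F_0(x_j)=|x_j|w_j$ and $F_0(1)=-Re$. Put
\[
F(x):=F_0(x)+M(1-x)\prod_{j=1}^N(x-x_j)^2\,e .
\]
On $A=[-1,0]$ the coefficient of $e$ is positive except at the $x_j$, near which $\varphi\circ F_0>0$. Hence $\gamma:=v(0_Y)>0$ for large $M$.

Let $T(z)=zk$ with $k\in P$. If $\|k\|_e\le R$, the choice $x=1$, $s=0$ gives $d_T(0_Y)\le\varphi(k-Re)\le0$. Otherwise take $j$ and $t$ from \eqref{block}. The choice $x=x_j$, $s=(1+t)|x_j|$ gives $d_T(0_Y)\le|x_j|\varphi(w_j+tk)\le0$.

$\bullet$ The pair $(0_{\mathcal L},-\gamma e)$ satisfies \eqref{epi}. If a pair $(L,y)$ with $\|L(1)\|_e+\|y+\gamma e\|_e<\gamma/2$ satisfied \eqref{M} for one of these operators $T$, we would have $d_T(0_Y)\ge\gamma/2$. So $(0_{\mathcal L},-\gamma e)$ is not in the corresponding closure.
\end{proof}

The inductive choice in the next proof is modelled on the construction of $\ell^1$-sequences in separable octahedral spaces (cf.\ \cite{GK}).

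\begin{lemma}\label{sep}
If $Y$ is separable, the escape property implies the strong escape property.
\end{lemma}

\begin{proof}
Let $(w_j)$ be a $\|\cdot\|_e$-dense sequence in $Y\setminus(-K)$. Choose inductively $k_n\in K$ with $\|k_n\|_e\ge1$ and
\[
\varphi(w_j-k_j-\dots-k_n)>0,\quad j=1,\dots,n.
\]
This is done by applying the escape property to $\{w_j-\sum_{i=j}^{n-1}k_i:j\le n\}$. The set
\[
\Gamma:=\Big\{\lambda\in B:\sum_{n}\lambda(k_n)<\infty\Big\}
\]
is convex and has no uniformly positive element. For fixed $j$, the sets $\{\lambda\in B:\lambda(w_j)\ge\sum_{i=j}^n\lambda(k_i)\}$, $n\ge j$, are nonempty, weak$^*$-compact and decreasing. A common point $\lambda_j$ belongs to $\Gamma$ and satisfies $\lambda_j(w_j)\ge0$.

Suppose that $\Gamma$ is not weak$^*$-dense in $B$. Separation, followed by subtraction of a multiple of $e$, gives $y\in Y$ with $\sup_{\lambda\in\Gamma}\lambda(y)<0<\varphi(y)$. These inequalities persist when $y$ is replaced with a close enough $w_j$. This contradicts $\lambda_j(w_j)\ge0$.
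\end{proof}

\begin{theorem}[Representation by weakly positive multipliers]\label{thW}
The following statements are equivalent:

$(a)$ $\dim Y=\infty$;

$(b)$ $\epi_K(F+I_A)^*=\cl\mathcal M_w$ for every admissible triplet;

$(c)$ $\epi_K(F+I_A)^*=\cl\mathcal M_w$ for every elementary triplet.
\end{theorem}

\begin{proof}
$[(a)\Rightarrow(b)]$ Let $(L,y)$ satisfy \eqref{epi} and let $\varepsilon>0$. Apply Proposition \ref{core}$(i)$ to $D=C$ with its weak topology, $J=G$ and $H=F-L+y+\varepsilon e$. This is possible because each $\lambda L$ is weakly continuous. We get $(L,y+\varepsilon e)\in\mathcal M_w$. Now let $\varepsilon\downarrow0$ and use \eqref{easy}.

The implication $(b)\Rightarrow(c)$ is obvious, and $(c)\Rightarrow(a)$ is Lemma \ref{gap}$(i)$.
\end{proof}

\begin{theorem}[Representation by positive multipliers]\label{thP}
Consider the statements:

$(d)$ $K$ has the strong escape property;

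$(e)$ $\epi_K(F+I_A)^*=\cl\mathcal M_+$ for every admissible triplet;

$(f)$ $\epi_K(F+I_A)^*=\cl\mathcal M_+$ for every continuous triplet;

$(g)$ $\epi_K(F+I_A)^*=\cl\mathcal M_+$ for every elementary triplet;

$(h)$ $K$ has the escape property.

\noindent Then $(d)\Rightarrow(e)\Rightarrow(f)\Leftrightarrow(g)\Leftrightarrow(h)$. If $Y$ is separable, all five are equivalent.
\end{theorem}

\begin{proof}
For $(d)\Rightarrow(e)$ and $(h)\Rightarrow(f)$, repeat the previous proof with cases $(ii)$ and $(iii)$ of Proposition \ref{core}. The implications $(e)\Rightarrow(f)\Rightarrow(g)$ are obvious, and $(g)\Rightarrow(h)$ is Lemma \ref{gap}$(ii)$. The last assertion follows from Lemma \ref{sep}.
\end{proof}

\section{Ordering cones with the escape property}

If $K$ has no order bounded base, then $B$ itself witnesses the strong escape property, and all the statements of Theorem \ref{thP} hold.

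\begin{example}\label{ex1}
Suppose that there are $k_n\in K$ with $\|k_n\|_e=1$ and $k_1+\dots+k_n\leqq_Ke$ for all $n$. Then $\lambda(k_n)\to0$ for every $\lambda\in K^+$, so $K$ has no order bounded base. Disjointly supported functions provide such sequences in $\ell^\infty$, $L^\infty(0,1)$, the Sobolev space $H^1(0,1)$, and $C(\Omega)$ for any infinite compact Hausdorff space $\Omega$, all with the pointwise order. Mutually orthogonal projections do the same for the positive semidefinite cone in the bounded self-adjoint operators on an infinite-dimensional Hilbert space.
\end{example}

For cones with a bounded base the answer depends on finer geometry. The norm of a space $V\ne\{0\}$ is \emph{octahedral} if, for all unit vectors $u_1,\dots,u_N$ and all $\varepsilon>0$, there is a unit vector $u$ with $\|u_j-u\|>2-\varepsilon$ for every $j$ (see \cite{God}, and \cite{HLP} for this formulation).

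\begin{proposition}\label{oct}
The cone $K=\{(t,u)\in\R\times V:\|u\|\le t\}$ has the escape property if and only if the norm of $V$ is octahedral.
\end{proposition}

\begin{proof}
With $e=(1,0)$ we have $\varphi(t,u)=t+\|u\|$.

$\bullet$ Assume octahedrality. Write finitely many points outside $-K$ as $w_j=(t_j,a_ju_j)$, with $\|u_j\|=1$, $a_j\ge0$ and $t_j+a_j>0$. Given $r>\max_ja_j$, take $\varepsilon>0$ with $r\varepsilon<\min_j(t_j+a_j)$, and take $u$ as in the definition. Then $k:=(r,ru)\in K$, $\|k\|_e=2r$, and
\[
\varphi(w_j-k)\ge t_j-r+r\|u_j-u\|-(r-a_j)>t_j+a_j-r\varepsilon>0 .
\]

$\bullet$ Conversely, let $\|u_j\|=1$ and $0<\varepsilon<1$. The escape property for the points $(\varepsilon-1,u_j)$ gives $(r,u)\in K$ with $r\ge2$ and $\|u_j-u\|>r+1-\varepsilon$ for all $j$. Hence $1<\|u\|\le r$, and $\big\|u_j-u/\|u\|\big\|\ge\|u_j-u\|-(\|u\|-1)>2-\varepsilon$.
\end{proof}

The norm of $\ell^1$ is octahedral, whereas that of $\ell^2$ is not, by the parallelogram law. For the Lorentz cone in $\R\times\ell^2$, Theorems \ref{thW} and \ref{thP} therefore give an elementary triplet with
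\[
\cl\mathcal M_+\subsetneq\cl\mathcal M_w=\epi_K(F+I_A)^*.
\]

Call a closed convex cone $K$ with nonempty interior in a Banach space \emph{well-based} if some $\lambda_0\in Y^*$ satisfies $\lambda_0(k)\ge\|k\|$ on $K$. Such a cone is pointed. Moreover, $\|\cdot\|_e$ is equivalent to the given norm, because $\|y\|_e\le1$ implies $\|y+e\|\le2\lambda_0(e)$.

We use two classical facts. A weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points \cite{Lin,Tro}. A nonreflexive Banach space contains a bounded basic sequence on which some continuous linear functional is identically $1$ \cite{Sin,Pel}.

\begin{theorem}[Characterization of reflexivity]\label{refl}
A Banach space $Y$ is reflexive if and only if no well-based cone in $Y$ has the escape property.
\end{theorem}

\begin{proof}
$\bullet$ Let $Y$ be reflexive and $K$ well-based. We use $\|\cdot\|_e$ and its dual norm. Take $\lambda_0\in B$ and $c>0$ with $\lambda_0(k)\ge3c\|k\|_e$ on $K$. There is a convex combination $\sum_j\alpha_jb_j$ of strongly exposed points of $B$ within distance $c$ of $\lambda_0$. Each $b_j$ lies in an open slice of $B$ of diameter at most $c$. Since $Y^{**}=Y$ and $\lambda(e)=1$ on $B$, this slice has the form $\{\lambda\in B:\lambda(w_j)>0\}$, and $w_j\notin-K$.

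Let $k\in K\setminus\bigcup_j(w_j+K)$. There are $\lambda_j\in B$ with $\lambda_j(w_j)>\lambda_j(k)\ge0$. Hence $\|\lambda_j-b_j\|\le c$, and
\[
3c\|k\|_e\le\lambda_0(k)\le\sum_j\alpha_j\lambda_j(k)+2c\|k\|_e\le\max_j\|w_j\|_e+2c\|k\|_e .
\]
So the escape property fails.

$\bullet$ If $Y$ is not reflexive, identify it with $\R\times V$, where $V$ is not reflexive. Take a basic sequence $(a_m)$ in the unit ball of $V$, with basis constant $\kappa$, and $f\in V^*$ with $f(a_m)=1$ for all $m$. Compose $f$ with the tail projections of the basis and extend by the Hahn--Banach theorem. This gives a bounded sequence $(f_n)$ in $V^*$ with $f_n(a_m)=1$ for $m\ge n$ and $f_n(a_m)=0$ for $m<n$.

The seminorms $q_n(u):=\dist(u,\operatorname{span}\{a_m:m\ge n\})$ increase to a seminorm $q$. If $r>q(u)$, choose a finite combination $a$ of the $a_m$ with $\|u-a\|<r$, and then a combination $a'$ of later terms with $\|u-a'\|<r$. Then $\|a\|\le\kappa\|a-a'\|<2\kappa r$. It follows that $\|u\|\le(2\kappa+1)q(u)$. Define
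\[
\psi(u):=\sup_n\big(f_n(u)+q_n(u)\big),\qquad K:=\{(t,u):\psi(u)\le t\}.
\]
As $\psi$ is sublinear and continuous, $K$ is a closed convex cone with $(1,0)\in\inte K$. If $f_\infty$ is a weak$^*$ cluster point of $(f_n)$, then $\psi\ge f_\infty+q$. So the functional $t-f_\infty(u)$ dominates $\|u\|/(2\kappa+1)$ on $K$. It therefore dominates a positive multiple of $|t|+\|u\|$, and $K$ is well-based.

$\bullet$ We have $\psi(a_m)=1$, so $(r,ra_m)\in K$ for all $r>0$. If $w=(t,u)\notin-K$, then $q_n(u)-f_n(u)>-t$ for some $n$. For all $m\ge n$ and $r>0$,
\[
\psi(ra_m-u)\ge r-f_n(u)+q_n(u)>r-t,
\]
that is, $(r,ra_m)\notin w+K$. One index $m$ serves for finitely many $w$, and $r$ is arbitrary. Thus $K$ has the escape property.
\end{proof}

In particular, if $Y$ is a reflexive Banach space and $K$ is normal (that is, $\|\cdot\|_e$ is an equivalent norm), then each statement of Theorem \ref{thP} holds if and only if $K$ has no bounded base.

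\section{Farkas-type results and duality for nonconvex problems}

We consider three situations, each with its class $\mathcal T$ of multipliers:

$(H_1)$ $\dim Y=\infty$, the triplet is admissible, and $\mathcal T=\Lw$;

$(H_2)$ $K$ has the strong escape property, the triplet is admissible, and $\mathcal T=\Lp$;

$(H_3)$ $K$ has the escape property, the triplet is continuous, and $\mathcal T=\Lp$.

\begin{theorem}[Farkas lemma]\label{farkas}
Assume one of $(H_1)$--$(H_3)$. For every $(L,y)\in\mathcal L(X,Y)\times Y$, the following are equivalent:

$(i)$ $x\in C,\ G(x)\in-S\ \Longrightarrow\ F(x)-L(x)+y\notin-K$;

$(ii)$ there is $T\in\mathcal T$ such that $F(x)+(T\circ G)(x)-L(x)+y\notin T(-S)-K$ for all $x\in C$.
\end{theorem}

\begin{proof}
For $(i)\Rightarrow(ii)$, use \eqref{phi} and Proposition \ref{core} with $H=F-L+y$ and $J=G$. The converse holds because $T(G(x))\in T(-S)$ for $x\in A$.
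\end{proof}

Let $\mathcal D:=\{y\in Y:d_T(y)\ge0\text{ for some }T\in\mathcal T\}$. For $\mathcal T=\Lp$, this is the set of feasible values of the Lagrange dual problem of \cite[p.~138]{BGW} and \cite[Section 5]{DGLL}. Recall that, if $\emptyset\ne M-\inte K\ne Y$, the weak supremum of $M\subset Y$ is $\operatorname{WSup}M=\cl(M-\inte K)\setminus(M-\inte K)$. The weak infimum is $\operatorname{WInf}M=-\operatorname{WSup}(-M)$.

\begin{theorem}[Zero duality gap]\label{dual}
Assume one of $(H_1)$--$(H_3)$. For every compact $Q\subset Y$ and every $\varepsilon>0$, there is a single $T\in\mathcal T$ of finite rank such that
\[
v(y)-\varepsilon\le d_T(y)\le v(y),\quad\forall y\in Q.
\]
Moreover, $\operatorname{WSup}\mathcal D=\operatorname{WInf}F(A)$.
\end{theorem}

\begin{proof}
The function $v$ is finite and $1$-Lipschitz for $\|\cdot\|_e$. The first assertion is Proposition \ref{core} for $D=C\times Q$, $J(x,y)=G(x)$ and $H(x,y)=F(x)-y-(v(y)-\varepsilon)e$.

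It gives $\{v>0\}\subset\mathcal D\subset\{v\ge0\}$. Since $v$ is nonincreasing and $v(y+te)=v(y)-t$, we get $\mathcal D-\inte K=\{v>0\}$, whose closure is $\{v\ge0\}$. Likewise $F(A)+\inte K=\{v<0\}$ has closure $\{v\le0\}$. So both sets in the second assertion equal $\{v=0\}$.
\end{proof}

By Lemma \ref{gap}, Theorems \ref{farkas} and \ref{dual} fail for $\Lw$ whenever $\dim Y<\infty$, and for $\Lp$ whenever $K$ lacks the escape property. Theorem \ref{dual} also applies to the conjugate duals of \cite{Tan,DL2}. For this, let $F$ be the perturbation mapping, $C\subset X\times Z$ its domain, $G(x,z)=z$ and $S=\{0_Z\}$, provided that this triplet is admissible.

In the rest of this section $Z=\R^p$, $S=\R^p_+$ and $G=(g_1,\dots,g_p)$. We denote by $\pi_i$ the coordinate functionals of $\R^p$ and put $A_\eta:=\{x\in C:\max_ig_i(x)\le\eta\}$.

\begin{lemma}\label{finite}
Let $F(C)$ be order bounded and let $\lambda_1,\dots,\lambda_N\in B$, with $N+p\le\dim Y$. Then, for all $y\in Y$ and $\eta>0$,
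\[
d_w(y)\ge\inf_{x\in A_\eta}\max_j\lambda_j(F(x)-y).
\]
The same bound holds for $d_+$ if $K=\R^m_+$, $e=(1,\dots,1)$ and the $\lambda_j$ are coordinate functionals.
\end{lemma}

\begin{proof}
Let $\alpha$ be the infimum and let $\|F-y\|_e\le\rho$ on $C$, so that $\alpha\le\rho$. Consider the $N+p$ pairs $(\lambda_j,0)$ and $(\lambda_1,2\rho\pi_i/\eta)$. At each $x\in C$, one of them satisfies $\lambda(F(x)-y)+\mu G(x)\ge\alpha$. Lemma \ref{glue} gives $d_w(y)\ge(1-\varepsilon)\alpha-\varepsilon\rho$ for all small $\varepsilon>0$.

For the last assertion, let $T(z)$ have the entries $2\rho z_i/\eta$ in $p$ coordinates not used by the $\lambda_j$, and zeros elsewhere. Then $T$ is positive and $d_T(y)\ge\alpha$.
\end{proof}

The next result needs no topology on $C$. It says that a gap occurs exactly when the value fails to be lsc under perturbations of the constraints, which is the familiar criterion of scalar \emph{convex} duality.

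\begin{theorem}[Dual value for an arbitrary constraint set]
If $\dim Y=\infty$ and $F(C)$ is totally bounded for $\|\cdot\|_e$, then
\[
d_w(y)=\lim_{\eta\downarrow0}\ \inf_{x\in A_\eta}\varphi(F(x)-y),\quad\forall y\in Y.
\]
\end{theorem}

\begin{proof}
Choose $\lambda_j\in B$ attaining $\varphi$ at the points of a finite $\delta$-net of $F(C)-y$. Then $\max_j\lambda_j(F-y)\ge\varphi(F-y)-2\delta$ on $C$. As $\delta>0$ is arbitrary, Lemma \ref{finite} gives ``$\ge$''.

Conversely, for $x\in A_\eta$ there is $s\in S$ with $G(x)+s=(\eta,\dots,\eta)$. Hence every $T$ satisfies $d_T(y)\le\varphi(F(x)-y)+\eta\|T(1,\dots,1)\|_e$, which gives ``$\le$''.
\end{proof}

We now quantify the passage from finite to infinite dimension. The selection of functionals in the proof adapts the method of Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI} for approximating convex bodies. The Euclidean norm is denoted by $|\cdot|$.

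\begin{theorem}[Sharp order of the gap for $m$ objectives]\label{rate}
Let $p<m=\dim Y<\infty$, let $C\subset[0,1]^n$ be compact, and let the $g_i$ be lsc. Suppose that $F$ is differentiable on $[0,1]^n$ and that, for some $\Lambda>0$ and all $\lambda\in B$, the gradient $\nabla(\lambda F)$ is $\Lambda$-Lipschitz and bounded by $\Lambda$. Then
\[
v(y)-d_w(y)\le\frac{4n\Lambda}{\lfloor(m-p)^{1/n}\rfloor^{2}},\quad\forall y\in Y.
\]
For $K=\R^m_+$ and $e=(1,\dots,1)$, the same bound holds for $v-d_+$. For this cone there is also a smooth problem with $p=1$ and $\Lambda=2\sqrt n$ such that
\[
v(0_Y)-d_w(0_Y)\ge\frac1{8\lceil m^{1/n}\rceil^{2}}.
\]
\end{theorem}

\begin{proof}
$\bullet$ Put $u(x):=\varphi(F(x)-y)$. For each $x\in C$ choose $\lambda_x\in B$ attaining $u(x)$, taking a coordinate functional if $K=\R^m_+$. Let $f_x:=\lambda_x(F-y)$, $\xi(x):=\nabla f_x(x)$, and $\sigma(x):=\xi(x)+2\Lambda x\in[-\Lambda,3\Lambda]^n$. For $x,x'\in C$ we have
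\begin{align*}
f_x(x')&\ge u(x)+\langle\xi(x),x'-x\rangle-\tfrac\Lambda2|x'-x|^2,\\
u(x)\ge f_{x'}(x)&\ge u(x')-\langle\xi(x'),x'-x\rangle-\tfrac\Lambda2|x'-x|^2 .
\end{align*}
Therefore
\[
u(x')-f_x(x')\le\langle\xi(x')-\xi(x),x'-x\rangle+\Lambda|x'-x|^2\le\frac{|\sigma(x')-\sigma(x)|^2}{4\Lambda}.
\]
Let $r:=\lfloor(m-p)^{1/n}\rfloor$ and divide $[-\Lambda,3\Lambda]^n$ into $r^n$ equal cubes. For each cube meeting $\sigma(C)$, select one point $x_j$ mapped into it. Then $\max_jf_{x_j}\ge u-4n\Lambda/r^2$ on $C$. By compactness, $\inf_{A_\eta}u\to v(y)$ as $\eta\downarrow0$. Both upper bounds now follow from Lemma \ref{finite}.

$\bullet$ Let $h:=1/\lceil m^{1/n}\rceil$ and divide $C:=[0,1]^n$ into cubes of side $h$. Let $a_1,\dots,a_m$ be distinct centers and put $F(x):=(-|x-a_i|^2)_{i\le m}$. Take a smooth $g$ with $g(a_i)=-1$ for all $i$ and $g=1/8$ outside the balls $|x-a_i|<h/4$. Then $v(0_Y)\ge-h^2/16$.

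Let $T(z)=zk$, and let $|k_i|$ be maximal among the coordinates of $k$. If $|k_i|\ge h^2/2$, take $x=a_i$ and $s\ge0$ with $g(a_i)+s=-h^2/(2k_i)$. All the coordinates of $F(x)+T(g(x)+s)$ are then at most $-h^2/2$. If $|k_i|<h^2/2$, take $x=0$ and $s=0$. The coordinates are then at most $-h^2/4+h^2/16$. Thus $d_w(0_Y)\le-3h^2/16$, and the gap is at least $h^2/8$.
\end{proof}

\section{Optimality conditions for nonconvex vector optimization problems}

We first characterize all the weak solutions in terms of the data.

\begin{theorem}[Characterization of weak solutions]\label{weak}
Assume one of $(H_1)$--$(H_3)$. A point $\bar x\in A$ is a weak solution of $\mathrm{(VOP)}$ if and only if, for every $\varepsilon>0$, there is $T\in\mathcal T$ such that
\begin{equation}\label{oc}
F(x)+(T\circ G)(x)-F(\bar x)+\varepsilon e\notin T(-S)-\inte K,\quad\forall x\in C.
\end{equation}
If the triplet is continuous, then for each $\varepsilon$ one operator $T$ serves for all the weak solutions.
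\end{theorem}

\begin{proof}
The point $\bar x$ is a weak solution if and only if $v(F(\bar x))\ge0$, and \eqref{oc} says that $d_T(F(\bar x))\ge-\varepsilon$. Use $d_T\le v$ and Theorem \ref{dual} with $Q=\{F(\bar x)\}$, or with $Q=F(A)$ in the continuous case.
\end{proof}

The next two theorems give \eqref{oc} with $\varepsilon=0$, which is the optimality condition obtained in \cite[Theorem 5.4]{DGLL} for convex problems under a qualification condition.

A point $\bar x\in A$ is \emph{super efficient} if, for some $c>0$,
\[
\varphi(F(x)-F(\bar x))\ge c\|F(x)-F(\bar x)\|_e,\quad\forall x\in A.
\]
This is the notion of \cite{BZ} for the norm $\|\cdot\|_e$. Let $U$ be the set of vectors $y/\|y\|_e$ with $0_Y\ne y\in F(C)-F(\bar x)$. It is totally bounded whenever $F(C)$ spans a finite-dimensional space, and so for every polynomial mapping on $\R^n$.

\begin{theorem}[1st exact multiplier rule]\label{super}
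Let $\dim Y=\infty$, let $X$ be normed, and let $S=\R^p_+$, $G=(g_1,\dots,g_p)$ and $\bar x\in A$. Assume that, for $\|\cdot\|_e$, the mapping $F$ is Lipschitz on $C$ and $U$ is totally bounded. Assume also that, for some $\kappa>0$,
\[
\dist(x,A)\le\kappa\max\{0,g_1(x),\dots,g_p(x)\},\quad\forall x\in C.
\]
Then $\bar x$ is super efficient if and only if there are $T\in\Lw$ and $c'>0$ such that
\[
\varphi\big(F(x)+T(G(x)+s)-F(\bar x)\big)\ge c'\|F(x)-F(\bar x)\|_e,\quad\forall x\in C,\ \forall s\in S.
\]
\end{theorem}

\begin{proof}
Sufficiency follows on taking $s=-G(x)$ for $x\in A$. For necessity, put $H:=F-F(\bar x)$. The function $\varphi(H)-c\|H\|_e$ is Lipschitz on $C$ and nonnegative on $A$. So there is $M>0$ with
\[
\varphi(H)+M\max\{0,g_1,\dots,g_p\}\ge c\|H\|_e\quad\text{on }C.
\]
A finite $c/4$-net of $U$ gives $\lambda_1,\dots,\lambda_N\in B$ with $\max_j\lambda_jH\ge\varphi(H)-\frac c2\|H\|_e$ on $C$. Apply Lemma \ref{glue} to all the pairs $(\lambda_j,0)$ and $(\lambda_j,M\pi_i)$. Since $bH\ge-\|H\|_e$ for every $b\in B$, the conclusion holds with $c'=(1-\varepsilon)c/2-\varepsilon$, which is positive for small $\varepsilon$.
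\end{proof}

Now let $X=\R^n$, let $Y$ and $Z$ be normed, and let $F$, $G$ be of class $C^2$ near $\bar x\in A$. A pair $(\lambda,\mu)\in B\times S^+$ is a \emph{KKT pair} if $\mu G(\bar x)=0$ and $\nabla(\lambda F+\mu G)(\bar x)=0$. A unit vector $d$ is \emph{critical} if $F'(\bar x)d\in-K$ and $\mu(G'(\bar x)d)\le0$ for all $\mu\in S^+$ with $\mu G(\bar x)=0$. For scalar problems, second-order conditions yield a global saddle point once a quadratic penalty is added to the Lagrangian \cite{Roc}. Here no such term is needed.

\begin{theorem}[2nd exact multiplier rule]\label{second}
In this setting, let $\dim Y=\infty$ and let the triplet be continuous. Assume that:

$(i)$ $\bar x$ is the only point $x\in A$ with $F(x)\leqq_KF(\bar x)$;

$(ii)$ there is $T_0\in\mathcal L(Z,Y)$ such that every critical $d$ admits a KKT pair $(\lambda,\mu)$ with $\mu=\lambda T_0$ and $\nabla^2(\lambda F+\mu G)(\bar x)(d,d)>0$.

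\noindent Then there are $T\in\Lw$ and $c>0$ such that
\[
\varphi\big(F(x)+T(G(x)+s)-F(\bar x)\big)\ge c|x-\bar x|^2,\quad\forall x\in C,\ \forall s\in S.
\]
\end{theorem}

The classical sufficient condition, in which one KKT pair serves for all critical directions, implies $(ii)$ with $T_0(z)=\mu(z)e$.

\begin{proof}
Put $H:=F-F(\bar x)$, and associate the function $\ell:=\lambda H+\mu G$ with each pair in $B\times S^+$.

$\bullet$ A noncritical unit vector $d$ admits a pair with $\ell(\bar x)=0$ and $\ell'(\bar x)d>0$. Indeed, either $\mu=0$ works, or a large multiple of a functional $\mu$ violating criticality does. Call these pairs of the first kind. A critical $d$ admits a pair from $(ii)$, which we call of the second kind. By Taylor's formula, for all unit vectors $d'$ near $d$ and all small $t\ge0$, the value $\ell(\bar x+td')$ is at least a fixed positive multiple of $t$ or of $t^2$, respectively. By compactness of the sphere, finitely many pairs provide such bounds on a ball $|x-\bar x|\le r$.

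$\bullet$ By $(i)$, the argument leading to \eqref{cover} applies on the compact set $\{x\in C:|x-\bar x|\ge r\}$. We count the resulting pairs as being of the first kind. Since $C$ is bounded, we now have finitely many pairs and $c_0>0$ such that every $x\in C$ satisfies either $\ell(x)\ge c_0|x-\bar x|$ for a pair of the first kind, or $\ell(x)\ge c_0|x-\bar x|^2$ for a pair of the second kind. Also, $\|H(x)\|_e\le M|x-\bar x|$ on $C$ for some $M$.

$\bullet$ Let $E$ be spanned by the functionals $\lambda$ of the pairs of the second kind. Apply Lemma \ref{glue} to $T_0$, $E$ and the pairs of the first kind, adding an arbitrary pair if there is none. Take $\varepsilon$ so small that $(1-\varepsilon)c_0-\varepsilon M\ge c_0/2$. In the first alternative, \eqref{glueineq} gives $\varphi(H(x)+T(G(x)+s))\ge c_0|x-\bar x|/2$. In the second one, $\lambda T=\lambda T_0=\mu$ gives
\[
\varphi(H(x)+T(G(x)+s))\ge\ell(x)+\mu(s)\ge c_0|x-\bar x|^2 .
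\]
As $C$ is bounded, the conclusion follows.
\end{proof}

Finally, super efficiency and condition $(ii)$ cannot simply be omitted, even for polynomial objectives and linear constraints. The same example shows that $\varepsilon$ is needed in Theorem \ref{weak}, and hence that the closures are needed in Theorems \ref{thW} and \ref{thP}.

\begin{example}
Take $Y=\ell^\infty$ as in Example \ref{ex1}, $C=[-1,1]^2$, $S=\R^2_+$, and
\[
G(x)=(x_2,-x_2),\qquad F(x)=(x_1^6-x_2^2,\,-x_1^2,\,-x_1^2,\dots).
\]
The point $\bar x=(0,0)$ is the only feasible point with $F(x)\leqq_KF(\bar x)=0_Y$. For any $T$ we have $T(G(x))=x_2k$, where $k:=T(1,-1)$. Let $x_1>0$ be small, and choose $x_2=\pm2x_1^3$ so that $x_2k_1\le0$. The first coordinate of $F(x)+T(G(x))$ is at most $-3x_1^6$, and the others are at most $-x_1^2+2\|k\|_\infty x_1^3<0$. This vector lies in $-\inte K$, so no operator satisfies \eqref{oc} with $\varepsilon=0$.
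\end{example}

\end{document}
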